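# Record Selection with Vanishing Success Probabilities Has Approximation Threshold $1-e^{1-e}$

Claude

*Autonomous unpublished manuscript*

This article determines how far the $1-1/e$ guarantee of Machine Assisted Record Selection (MARS) can be improved when reports are error-prone. Entries are independent, costs are equal, probabilities are known, and each report yields each feature with probability at most $q$. The benchmark is the optimal adaptive policy. As $q\to0$, the best ratio achievable in polynomial time tends to $1-e^{1-e}\approx0.821$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the same limit, the best ratio achievable with $r$ rounds of expert feedback is exactly $1-\exp(1-(1+1/r)^r)$, regardless of computing power. The greedy rule of MARS stays at $1-1/e$ for every $q$. When each report type has enough copies to fill the budget, a simple reweighting of that rule beats $1-1/e$ for every $q<1$.

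CCS Concepts: • **Theory of computation → Approximation algorithms analysis**; • **Applied computing → Health informatics**

Additional Key Words and Phrases: Stochastic coverage, hardness of approximation, rounds of adaptivity, human-in-the-loop

## 1 INTRODUCTION

Clinical registries are assembled from overlapping reports that contain mistakes, and expert time for checking them is scarce. The MARS framework of Shen, Qian, Huyuk, and van der Schaar [16] divides the work: a machine chooses the next report, and a human rejects the incorrect entries. With equal costs, its **varying-order greedy** (**VOG**) rule collects at least a $1-1/e$ fraction of what the optimal adaptive policy collects.

This constant looks final, because the problem contains maximum coverage [8]. However, that argument uses reports that never fail. In MARS, reports do fail, and their entries fail independently. This article shows that these two facts lead to a different constant.

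Suppose that every success probability is at most $q$, and define

$$\alpha(q)=1-\bigl(1+(e-1)q\bigr)^{-1/q},\qquad \rho_r=1-e^{\,1-(1+1/r)^r},\qquad \rho_\infty=1-e^{1-e}.$$

For equal costs and known probabilities, we prove the following.

- **Algorithms.** VOG does not beat $1-1/e$ for any $q$. If each report type has enough copies to fill the budget, discounting the features that the expert has already rejected achieves $\alpha(q)$. Without copies, a second algorithm achieves $\rho_r-O(q^{1/4}+\sqrt{rq})$ in $r$ rounds.
- **Limit of computation.** For every $q>0$, beating $\rho_\infty$ by a constant is NP-hard. At a small error rate $\epsilon=1-q$, the hardness bound also matches $\alpha(q)$ up to $O(\epsilon^2)$.
- **Limit of feedback.** For every $q>0$, no $r$-round policy beats $\rho_r$ in the worst case.

The constant has a simple explanation, which the proofs make rigorous. A policy that collects everything without waste spends an exponentially distributed effort on each feature. The hardest fraction $u$ of the features receives a share

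$$g(u)=u\bigl(1+\ln(1/u)\bigr)$$

of that effort. Our algorithms arrange for the features they still miss to be the hardest ones. The missing fraction then follows $u'=-g(u)$ instead of $u'=-u$, and it ends at $e^{1-e}$. The lower bounds construct instances on which no faster progress is possible.

Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 contains the analysis, and Section 5 evaluates the bounds. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendix.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

### 2.1 Probabilistic Model

We use the model of [16]. There are $N$ features and $D$ reports. Feature $i$ is present in report $j$ with probability $p_{ij}$, and a present entry is wrong with probability $\epsilon_j$. All these events are independent. Examining report $j$ therefore collects a missing feature $i$ with probability

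$$\tilde p_{ij}=p_{ij}(1-\epsilon_j).$$

An instance is **$q$-bounded** if all $\tilde p_{ij}\le q$. This holds, for example, when every error rate is at least $1-q$.

### 2.2 Problem Formulation

All costs are equal. A policy examines at most $T\le D$ distinct reports and sees the outcome of each before choosing the next. Let $\mathcal N(t)$ be the set of features missing after step $t$. The **value** of the policy is $\mathbb E[N-|\mathcal N(T)|]$, and OPT is the largest possible value. By dynamic programming, OPT is attained by a deterministic policy $\pi^*$ that looks only at which features have been collected.

An **$r$-round policy** submits at most $r$ batches, of total size at most $T$, and sees outcomes only between batches. Batch sizes may be chosen adaptively.

An instance is **replicated** if every column of $(\tilde p_{ij})$ occurs at least $T$ times. All our negative results hold on replicated instances.

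## 3 REPORT SELECTION ALGORITHMS

With equal costs, VOG selects an unused report that maximizes $\sum_{i\in\mathcal N(t-1)}\tilde p_{ij}$. Both algorithms below reweight the features according to the effort already spent on them.

### 3.1 Discounted VOG

Put $b_{ij}=\tilde p_{ij}/q$. Regard report $j$ as making an **attempt** on feature $i$ with probability $b_{ij}$, where each attempt is accepted with probability $q$.

If all error rates equal $1-q$, attempts are present entries and rejections are the expert's corrections. Otherwise the algorithm simulates them: it counts a failed entry as a rejected attempt with probability $b_{ij}(1-q)/(1-\tilde p_{ij})$. Let

$$W_t=\bigl(1-q+qe^{1-t/T}\bigr)^{-1},\qquad t=0,\dots,T.$$

> **ALGORITHM 1: Discounted VOG (DVOG)**
>
> **Initialize:** $n_i=0$ for all $i$.
>
> **For** $t=1,\dots,T$:
> 1. Examine an unused report $j$ that maximizes $\sum_{i\in\mathcal N(t-1)}W_t^{\,n_i}\,\tilde p_{ij}$.
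> 2. Increase $n_i$ by one for each missing feature $i$ with a rejected attempt.

### 3.2 Batched Selection

The second algorithm needs no copies. It runs a fractional plan on a set $\mathcal V$ of *virtually* missing features. The real outcomes drive the plan, but in a way that leaves it independent of the rounding.

Assume $q\le1/2$, and set

$$h_{ij}=-\ln(1-\tilde p_{ij})\le2q,\qquad c_k=(1+1/r)^{r-k},\qquad \eta=T^{-1/3},$$

$$\mathcal P=\Bigl\{x\in[0,1/r]^D:\ \textstyle\sum_jx_j\le(1-\eta)T/r\Bigr\}.$$

> **ALGORITHM 2: Batched Selection**
>
> If $T\le q^{-3/4}$, examine the $T$ reports with the largest $\sum_i\tilde p_{ij}$ and stop.
>
> **Initialize:** $\mathcal V=[N]$, $H_i=0$, and independent uniform $\xi_j\in(0,1]$.
>
> **For** $k=1,\dots,r$:
> 1. Let $x^k\in\mathcal P$ minimize $\sum_{i\in\mathcal V}\exp\bigl(-(c_k-1)H_i-c_k\sum_jh_{ij}x_j\bigr)$, with ties broken deterministically. Put $z_{ik}=\sum_jh_{ij}x^k_j$.
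> 2. Let $S_k=\{j:\sum_{l<k}x_j^l<\xi_j\le\sum_{l\le k}x_j^l\}$ and $Z_{ik}=\sum_{j\in S_k}h_{ij}$. Stop if examining $S_k$ would exceed the budget. Otherwise examine it.
> 3. Draw $\omega_{ik}\sim\mathrm{Exp}(1)$ independently for each $i$. Condition on $\omega_{ik}\le Z_{ik}$ if this batch collected $i$, and on $\omega_{ik}>Z_{ik}$ if $i$ is still missing. Do not condition if $i$ was collected earlier.
> 4. For each $i\in\mathcal V$, add $z_{ik}$ to $H_i$, and remove $i$ from $\mathcal V$ if $\omega_{ik}\le z_{ik}$.

Both algorithms run in time polynomial in the input length and $r$. We treat exponentials, sampling, and convex minimization as exact. Using polynomially many bits changes the ratios by an exponentially small amount, because $\mathrm{OPT}\ge\max_{i,j}\tilde p_{ij}$.

## 4 PERFORMANCE ANALYSIS

### 4.1 VOG and DVOG

Small probabilities alone do not help VOG.

**Theorem 1.** *For all $q\in(0,1]$ and $\delta>0$, there is a replicated $q$-bounded instance on which VOG has value at most $(1-1/e+\delta)\mathrm{OPT}$.*

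*Proof.* Take $n$ groups of $M$ features, $p=q/(n+1)$, and $T=\lceil M/p\rceil$. There are two kinds of report, each in $T$ copies.

- For every choice of one feature per group, a *transversal* report yields each chosen feature with probability $p$.
- For every feature of group $l$, a *singleton* report yields it with probability $(n-l+2)p$.

A policy that aims transversals at missing features collects $\min\{M,\mathrm{Bin}(T,p)\}$ features in each group. Hence $\mathrm{OPT}\ge n(M-\sqrt{M+1})$.

If $l$ is the first unfinished group, a singleton scores $(n-l+2)p$, while every transversal scores at most $(n-l+1)p$. So VOG uses only singletons on missing features until everything is collected. If it collects $m_l\le M$ features of group $l$ in expectation, then $\sum_lm_l/(n-l+2)\le pT$. With $\mu=n/e$, this gives

$$\sum_lm_l\le\mu pT+M\sum_l\Bigl(1-\frac{\mu}{n-l+2}\Bigr)^+=\bigl(1-1/e+o(1)\bigr)nM$$

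as $n,M\to\infty$. □

**Theorem 2.** *On every replicated $q$-bounded instance, DVOG has value at least $\alpha(q)\,\mathrm{OPT}$.*

Note that $\alpha(q)>1-1/e$ for all $q<1$, and that $\alpha(q)\to\rho_\infty$ as $q\to0$.

*Proof.* Let $G_1,\dots,G_N$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/q$. Let the $G_i$-th attempt on feature $i$ be the first accepted one. Run DVOG and $\pi^*$ with the same $G$ but with independent attempt indicators.

Given $G$, let $x_j(G)$ be the probability that $\pi^*$ examines report $j$. Let $y_i(G)$ be the expected number of attempts that $\pi^*$ makes on $i$ while $i$ is missing. Then

$$\sum_jx_j\le T,\qquad y_i\le\min\Bigl\{G_i,\ \sum_jb_{ij}x_j\Bigr\},\qquad q\sum_i\mathbb Ey_i=\mathrm{OPT}.\tag{1}$$

The second bound on $y_i$ holds because a report is chosen before its attempt indicators are seen. The last identity holds because each attempt on a missing feature succeeds with probability $q$.

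For DVOG, define

$$\Phi_t=\sum_{i\in\mathcal N(t)}W_t^{\,n_i(t)+1/q}.$$

Thus $\Phi_0=NW_0^{1/q}$ and $\Phi_T=|\mathcal N(T)|$. Fix a step $t$, and let $\mathcal F$ be the history of DVOG before it. For $i\in\mathcal N(t-1)$, put $R_i=n_i(t-1)+1/q$ and $\lambda_i=\mathbb E[y_i\mid\mathcal F]$. By memorylessness, $R_i=\mathbb E[G_i\mid\mathcal F]\ge\lambda_i$.

Put $\theta=1-(1-q)W_t\in[q,1]$. Examining report $j$ gives

$$\mathbb E[\Phi_t\mid\mathcal F]=\sum_{i\in\mathcal N(t-1)}W_t^{R_i}(1-\theta b_{ij}).$$

Every column has an unused copy, so DVOG minimizes this expression over all $j$. Averaging with the weights $\mathbb E[x_j\mid\mathcal F]/T$ and using (1), we obtain

$$\mathbb E[\Phi_t\mid\mathcal F]\le\sum_{i\in\mathcal N(t-1)}W_t^{R_i}(1-\theta\lambda_i/T).\tag{2}$$

We claim that, for $R\ge1/q$ and $0\le\lambda\le R$,

$$W_t^R(1-\theta\lambda/T)\le W_{t-1}^R+q(R-\lambda)\bigl(W_t^{1/q}-W_{t-1}^{1/q}\bigr).\tag{3}$$

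Both sides are affine in $\lambda$, so it suffices to check the endpoints.

At $\lambda=0$, the claim holds because $(W_t^R-W_{t-1}^R)/R=\int_{W_{t-1}}^{W_t}w^{R-1}dw$ is nonincreasing in $R$.

At $\lambda=R$, write $s=1/T$ and note that $W_t/W_{t-1}=1+\theta(e^s-1)$. Since $R\theta\ge1$, Bernoulli's inequality gives $1-R\theta s\le(1-s)^{R\theta}$. Comparing power series gives $1+\theta(e^s-1)\le(1-s)^{-\theta}$ for $s<1$, and the case $s=1$ is immediate. Together these yield $1-R\theta s\le(W_{t-1}/W_t)^R$, which proves (3).

Finally, since $G_i-y_i\ge0$ for every feature,

$$q\,\mathbb E\sum_{i\in\mathcal N(t-1)}(R_i-\lambda_i)=q\,\mathbb E\sum_{i\in\mathcal N(t-1)}(G_i-y_i)\le N-\mathrm{OPT}.$$

Combining this with (2) and (3) and summing over $t$ gives

$$\mathbb E\Phi_T\le NW_0^{1/q}+(N-\mathrm{OPT})\bigl(1-W_0^{1/q}\bigr).$$

Therefore $N-\mathbb E\Phi_T\ge(1-W_0^{1/q})\mathrm{OPT}=\alpha(q)\mathrm{OPT}$. □

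### 4.2 Batched Selection

**Theorem 3.** *Let $q\le1/2$ and $r\ge1$. On every $q$-bounded instance, Algorithm 2 is an $r$-round policy with value at least*

$$\bigl(\rho_r-5q^{1/4}-\sqrt{2rq}\bigr)\mathrm{OPT}.$$

The proof is in Appendix A.

### 4.3 Limits of Computation and Feedback

Define

$$\beta(q)=\min\Bigl\{\rho_\infty,\ \ 1-\frac1e+\frac{1-q}{e^2}+2(1-q)^2\Bigr\}.$$

**Theorem 4.** *Fix a rational $q\in(0,1]$ and $\delta>0$. It is NP-hard to distinguish*

$$\mathrm{OPT}\ge(1-\delta)N\qquad\text{from}\qquad\mathrm{OPT}\le(\beta(q)+\delta)N,$$

*even on replicated instances with all $p_{ij}\in\{0,1\}$ and all $\epsilon_j=1-q$.*

**Theorem 5.** *For all $q\in(0,1]$ and $\delta>0$, there are a constant $c>0$ and replicated $q$-bounded instances with arbitrarily large $T$ such that the following holds. For every $r\le T^c$, every $r$-round policy has value at most $(\rho_r+\delta)\mathrm{OPT}$.*

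Appendix B gives a construction common to both theorems, and Appendices C and D give the proofs. The instances of Theorem 5 have a number of reports that is at least exponential in $T$.

**Corollary 6.**

*(a) For each fixed $r$, the best worst-case ratio of $r$-round policies on $q$-bounded instances tends to $\rho_r$ as $q\to0$.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio of randomized polynomial-time policies on $q$-bounded instances lies between $\rho_\infty-O(q^{1/4})$ and $\rho_\infty$.*

*(c) Under the same assumption, on replicated $(1-\epsilon)$-bounded instances with $\epsilon$ rational, that ratio is $1-1/e+\epsilon/e^2+O(\epsilon^2)$.*

*Proof.* Part (a) follows from Theorems 3 and 5.

The value of a polynomial-time policy can be estimated within $\delta N$ by simulation. A policy whose ratio exceeds $\beta(q)$ by a constant would therefore decide the problem in Theorem 4 with bounded error. This proves the upper bounds in (b) and (c), using a smaller rational $q$ in (b) if necessary.

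For the lower bound in (b), apply Theorem 3 with $r=\lceil q^{-1/2}\rceil$ and use $\rho_r=\rho_\infty-O(1/r)$. For the lower bound in (c), apply Theorem 2 and expand $\alpha(1-\epsilon)$ around $\epsilon=0$. □

## 5 NUMERICAL VALUES

Table 1 evaluates the bounds on replicated instances. The worst-case ratio of VOG is $0.632$ in every column.

*Table 1. Ratios in Polynomial Time*

| $q$ | 1 | 0.9 | 0.5 | 0.1 | 0.01 | $\to0$ |
|---|---|---|---|---|---|---|
| DVOG guarantee $\alpha(q)$ | 0.632 | 0.646 | 0.711 | 0.795 | 0.818 | 0.821 |
| Hardness bound $\beta(q)$ | 0.632 | 0.666 | 0.821 | 0.821 | 0.821 | 0.821 |

Table 2 shows the worth of each additional round of expert review.

*Table 2. Optimal Ratio with $r$ Rounds as $q\to0$*

| $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\rho_r$ | 0.632 | 0.713 | 0.746 | 0.774 | 0.797 |

## 6 RELATED WORKS

The $1-1/e$ guarantee in [16] is an instance of the theory of Golovin and Krause [11] and of Asadpour and Nazerzadeh [2]. The latter also prove that non-adaptive policies achieve exactly $1-1/e$ of the adaptive optimum in the worst case. Their tight example has vanishing probabilities, so the case $r=1$ of Corollary 6(a) is essentially theirs. Hellerstein, Kletenik, and Lin [13] compare such policies with an offline benchmark. To our knowledge, no better constant against the adaptive optimum was known for $q$-bounded instances.

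The closest threshold result concerns the *non-adaptive* optimum. Barman, Fawzi, and Fermé [3], building on Dudycz et al. [6], give a tight ratio for concave coverage. For entries in $\{0,q\}$ it equals $(1-e^{-q})/q$, which tends to one. Theorem 4 shows that the adaptive optimum remains hard to approximate on this same class.

Limited adaptivity has been studied for matching the greedy guarantee [7] and for minimum-cost cover [10]. Those results do not identify a sharp constant above $1-1/e$ for a given number of rounds.

Several of our tools are borrowed.

- Representing independent failures by hidden thresholds appears in stochastic scheduling [4] and in matching with stochastic rewards [14]. The latter also favors targets on which little effort has been spent.
- Optimizing a reweighted coverage objective is in the spirit of Filmus and Ward [9].
- The list-decoding step of our reduction follows Feige [8] and [3, 6].
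- The multiscale argument of Appendix D is related to the ordering gaps of [12] and to Drucker's martingale argument for prediction [5].

The new ingredients are the discounted potential and the construction that forces every policy to buy first attempts and retries in the same proportions.

## 7 CONCLUSIONS

With equal costs and known probabilities, the limit of efficient record selection as the success probabilities vanish is $1-e^{1-e}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The effect of each round of expert feedback is also determined exactly in that limit.

Two questions remain open. We do not determine the threshold at intermediate $q$, where Table 1 shows a gap. We also do not know whether $\alpha(q)$ is achievable without copies, since the error term of Theorem 3 is useful only for very small $q$.

## APPENDIX

## A PROOF OF THEOREM 3

Suppose first that $T\le q^{-3/4}$. Then OPT is at most the sum of the $T$ largest column sums. Each feature receives a total probability $s\le q^{1/4}$ from those columns, and it is collected with probability at least $1-e^{-s}\ge(1-q^{1/4})s$. This proves the theorem in that case, so assume $\eta<q^{1/4}$.

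The sets $S_k$ are disjoint. Consider the run that ignores the stopping rule in line 2. Given the past and $\xi$, batch $k$ collects each missing feature $i$ independently with probability $1-e^{-Z_{ik}}$. Hence the $\omega_{ik}$ are independent $\mathrm{Exp}(1)$ variables, independent of $\xi$. Feature $i$ is collected in the first round with $\omega_{ik}\le Z_{ik}$.

Let $\mathcal V_k$ be the virtual set after round $k$, and let $\mathcal F_k$ be generated by $\mathcal V_0,\dots,\mathcal V_k$. The virtual process depends only on $\omega$, and $\mathcal F_{k-1}$ determines $x^1,\dots,x^k$. By memorylessness, this process can also be generated by independent thresholds $\Theta_i\sim\mathrm{Exp}(1)$, with $i$ removed when $H_i$ first reaches $\Theta_i$.

**Step 1: the virtual process.** Run $\pi^*$ with these thresholds, so that it collects $i$ when the sum of $h_{ij}$ over its examined reports reaches $\Theta_i$. Let $S^*$ be the set it examines, and put

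$$y_i=(1-\eta)\min\Bigl\{\Theta_i,\sum_{j\in S^*}h_{ij}\Bigr\}.$$

Examining $j$ while $i$ is missing increases this minimum by $1-e^{-h_{ij}}=\tilde p_{ij}$ in expectation. Therefore $\sum_i\mathbb Ey_i=(1-\eta)\mathrm{OPT}$.

Let $w_k=e^{1-c_k}$, so that $w_{k-1}=w_ke^{-c_k/r}$ and $w_r=1$. Define $\Phi_k=\sum_{i\in\mathcal V_k}w_k^{1+H_i(k)}$. For $i\in\mathcal V_{k-1}$, put

$$R_i=1+H_i(k-1)=\mathbb E[\Theta_i\mid\mathcal F_{k-1}],\qquad\lambda_i=\mathbb E[y_i\mid\mathcal F_{k-1}]\le R_i.$$

We have $\mathbb E[\Phi_k\mid\mathcal F_{k-1}]=\sum_{i\in\mathcal V_{k-1}}w_k^{R_i}e^{-c_kz_{ik}}$, and line 1 minimizes this quantity. The point $\frac{1-\eta}{r}\mathbb E[\mathbf 1_{S^*}\mid\mathcal F_{k-1}]$ lies in $\mathcal P$ and gives $z_{ik}\ge\lambda_i/r$. Hence

$$\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le\sum_{i\in\mathcal V_{k-1}}w_k^{R_i-\lambda_i}w_{k-1}^{\lambda_i}.$$

For $R\ge1$ and $0\le\lambda\le R$, the weighted AM–GM inequality gives

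$$w_k^{R-\lambda}w_{k-1}^{\lambda}\le w_{k-1}^R+(R-\lambda)\frac{w_k^R-w_{k-1}^R}{R}\le w_{k-1}^R+(R-\lambda)(w_k-w_{k-1}).$$

As in Theorem 2, $\mathbb E\sum_{i\in\mathcal V_{k-1}}(R_i-\lambda_i)\le N-(1-\eta)\mathrm{OPT}$. Summing over $k$ and using $1-w_0=\rho_r$, we obtain

$$\mathbb E\bigl[N-|\mathcal V_r|\bigr]\ge(1-\eta)\rho_r\,\mathrm{OPT}.\tag{4}$$

**Step 2: rounding.** Fix $i$ and $k$, and condition on a history $\mathcal F_{k-1}$ with $i\in\mathcal V_{k-1}$. The variables $\omega_{il}-z_{il}$ for $l<k$, together with $\omega_{ik}$, are independent $\mathrm{Exp}(1)$ and independent of $\xi$. The unstopped run therefore first collects $i$ in round $k$ with probability

$$\mathbb E\bigl[e^{-\Gamma}(1-e^{-Z_{ik}})\bigr],\qquad\Gamma=\sum_{l<k}(Z_{il}-z_{il})^+.$$

Since $Z_{il}$ has mean $z_{il}$ and variance at most $2qz_{il}$, we have $\mathbb E\Gamma\le\sqrt{2qrH_i(k-1)}$.

Conditioning on $j\in S_k$ leaves the other reports unaffected. It cannot increase the mean of $\Gamma$, and it raises the mean of $Z_{ik}$ by at most $2q$. Apply Jensen's inequality to each term of

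$$1-e^{-Z_{ik}}=\sum_j\mathbf 1\{j\in S_k\}\,h_{ij}\int_0^1e^{-sZ_{ik}}ds.$$

This gives

$$\mathbb E\bigl[e^{-\Gamma}(1-e^{-Z_{ik}})\bigr]\ge e^{-2q-\sqrt{2qrH_i(k-1)}}\,(1-e^{-z_{ik}}).$$

The number of reports in $S_1\cup\dots\cup S_k$ is a sum of independent indicators with mean at most $(1-\eta)T$. By Chebyshev's inequality, it reaches $T$ with probability at most $1/(\eta^2T)=\eta$. So the budget is exceeded with probability at most $\eta$, even after conditioning on $j\in S_k$. The stopping rule thus costs at most $\eta\min\{1,z_{ik}\}\le2\eta(1-e^{-z_{ik}})$.

Now $1-e^{-z_{ik}}$ is the conditional probability that $i$ leaves $\mathcal V$ in round $k$, and $H_i(k-1)\le\Theta_i$ when it does. Summing over $k$ gives

$$\Pr(i\text{ is collected})\ge\mathbb E\Bigl[\mathbf 1\{i\notin\mathcal V_r\}\bigl(1-2q-2\eta-\sqrt{2qr\Theta_i}\bigr)\Bigr].$$

Fix the other thresholds, and let $H$ be the final value of $H_i$ in the run with $\Theta_i=\infty$. Then $i\notin\mathcal V_r$ exactly when $\Theta_i\le H$. Conditioning on this event cannot increase $\mathbb E\sqrt{\Theta_i}$, which is at most one. Hence

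$$\Pr(i\text{ is collected})\ge\bigl(1-2q-2\eta-\sqrt{2qr}\bigr)\Pr(i\notin\mathcal V_r).$$

Together with (4) and $3\eta+2q\le5q^{1/4}$, this proves the theorem. □

## B THE COMMON CONSTRUCTION

Fix a rational $q\in(0,1]$ and an integer $K\ge2$. Let $s_k=(1-q)^k$, with $s_0=1$.

A **design** consists of a budget $T$, a set of **groups**, and a set of **templates**. Each template assigns an **age** in $\{0,\dots,K-1\}$ to some of the groups.

A design defines an instance as follows. Each group consists of $M$ features, where $s_kM$ is an integer for all $k<K$. A report is obtained by choosing a template and then, in every group to which it assigns an age $k$, a subset of $s_kM$ features. The report contains exactly the chosen features and has error rate $1-q$. Include $T$ copies of every such report.

**Lemma 1.** *Fix a group and a policy, and let $\hat u_n$ be the fraction of the group missing after $n$ steps or rounds. Let $\mathcal F_{n-1}$ include the history and the $n$-th choice. Let $\Psi_n:[0,1]\to[0,1]$ be nondecreasing, 1-Lipschitz, and determined by $\mathcal F_{n-1}$. Put $u_0=1$ and $u_n=\Psi_n(u_{n-1})$.*

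*If $\mathbb E[\hat u_n\mid\mathcal F_{n-1}]\ge\Psi_n(\hat u_{n-1})$ for all $n$, then $\mathbb E(u_n-\hat u_n)^+\le M^{-1/2}$. If the reverse inequality holds for all $n$, then $\mathbb E(\hat u_n-u_n)^+\le M^{-1/2}$.*

*Proof.* Put $\zeta_n=\hat u_n-\mathbb E[\hat u_n\mid\mathcal F_{n-1}]$ and $d_n=(u_n-\hat u_n)^+$. The assumptions give $d_n\le|d_{n-1}-\zeta_n|$, so $\mathbb Ed_n^2\le\mathbb Ed_{n-1}^2+\mathbb E\zeta_n^2$. Independence of the entries gives $\mathbb E\zeta_n^2\le\mathbb E[\hat u_{n-1}-\hat u_n]/M$. Summing yields $\mathbb Ed_n^2\le1/M$. The other case is symmetric. □

For a single report that gives a group age $k$, use

$$\psi_k(u)=u-q\min\{u,s_k\}.$$

This map is nondecreasing, convex, and 1-Lipschitz. It satisfies the first hypothesis of Lemma 1, with equality when the chosen subset contains as many missing features as possible. Use the identity map when the group receives no age. We call $u_n$ the **fluid value** of the group. It depends only on the sequence of templates.

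Call a design **perfect** if some sequence of $T$ templates gives every group exactly the ages $0,1,\dots,K-1$, in that order. Since $\psi_k(s_k)=s_{k+1}$, following that sequence with maximal overlaps gives

$$\mathrm{OPT}\ge(1-s_K-M^{-1/2})N.\tag{5}$$

Conversely, suppose that every sequence of at most $T$ templates leaves an average fluid value of at least $1-b$. Lemma 1 then gives

$$\mathrm{OPT}\le(b+M^{-1/2})N.\tag{6}$$

## C PROOF OF THEOREM 4

### C.1 A Reference Process

Start at $U_0=1$. For each $k<K$, apply $\psi_k$ at the rings of an independent Poisson clock of rate one. Put $F(\tau)=1-\mathbb EU_\tau$.

**Lemma 2.** *The function $F$ is nondecreasing and concave, and $F(1)\le\beta(q)$.*

*Proof.* We have $F'(\tau)=q\,\mathbb E\sum_{k<K}\min\{U_\tau,s_k\}$. This is nonnegative and nonincreasing in $\tau$.

Next, $q\sum_{k\ge0}\min\{u,s_k\}\le g(u)$. This is clear for $q=1$. For $q<1$, the left side at $u=s_n$ equals $s_n(1+qn)\le g(s_n)$. It is linear between these points, while $g$ is concave.

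By Jensen's inequality, $\bar u=\mathbb EU_\tau$ satisfies $\bar u'\ge-g(\bar u)$. Thus $\ln(1+\ln(1/\bar u))$ has derivative at most one, and $F(1)\le\rho_\infty$.

For the other bound, put $\epsilon=1-q$. Deleting the clocks $k\ge2$ changes $\mathbb EU_1$ by at most $q\sum_{k\ge2}s_k\le\epsilon^2$. After this deletion, let $n_1$ count the rings of clock 1, and consider two disjoint events.

- Clock 0 never rings. This has probability $e^{-1}$, and then $U_1\ge1-\epsilon n_1$.
- Clock 0 rings once and clock 1 does not ring afterwards. This has probability $e^{-1}(1-e^{-1})$, and then $U_1\ge\epsilon(1-\epsilon n_1)$.

For the original process we conclude that

$$\mathbb EU_1\ge e^{-1}(1-\epsilon)+\epsilon e^{-1}(1-e^{-1})-2\epsilon^2=e^{-1}-\epsilon e^{-2}-2\epsilon^2.\qquad\square$$

### C.2 The Reduction

A Label Cover instance consists of a biregular bipartite graph $(V,V')$, alphabets $\Sigma$ and $\Sigma'$, and a map $\varphi_{vz}:\Sigma\to\Sigma'$ for each edge $vz$. A labeling satisfies $vz$ if $\varphi_{vz}$ sends the label of $v$ to the label of $z$. We use the following standard result [1, 8, 15].

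> For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than a $\gamma$ fraction. The degrees and alphabet sizes are constants depending only on $\gamma$.

Fix integers $m\ge2$ and $B\ge K$. The design has budget $T=|V|(B+K)$ and is defined as follows.

- A group consists of a **tuple** $(z,v_1,\dots,v_m)$, where $z\in V'$ and the $v_i$ are neighbors of $z$, together with a pair $(o_\lambda,\theta_\lambda)\in[m]\times\{0,\dots,B-1\}$ for every $\lambda\in\Sigma'$. All choices are included, and the $v_i$ may repeat.
- A template is a triple $(v,\ell,t)$ with $v\in V$, $\ell\in\Sigma$, and $0\le t<B+K$.
- Suppose $v$ is adjacent to $z$, and let $\lambda=\varphi_{vz}(\ell)$. The template gives the group age $t-\theta_\lambda$ if $v_{o_\lambda}=v$ and $0\le t-\theta_\lambda<K$. In all other cases it gives no age.

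Each template touches a constant number of groups. For constant $M$, the instance therefore has polynomial size.

**Completeness.** Let $\ell(\cdot)$ satisfy all edges. For $t=0,\dots,B+K-1$ in turn, use $(v,\ell(v),t)$ for every $v\in V$. A group with $\lambda=\ell(z)$ receives the ages $0,\dots,K-1$ in order, all from $v_{o_\lambda}$. So the design is perfect.

**Soundness.** Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and fix any sequence of at most $T$ templates. Let $n(v)$ count the templates with vertex $v$, and let $\Lambda(v)$ be the set of their labels.

For a constant $C$, call a tuple **good** if every $n(v_i)\le C$ and the $m$ sets $\varphi_{v_iz}(\Lambda(v_i))$ are pairwise disjoint. We claim that a uniformly random tuple satisfies

$$\Pr(\text{not good})\le m(B+K)/C+m^2C^2\gamma.\tag{7}$$

Each $v_i$ is uniform on $V$, so the first term is Markov's inequality. For the second term, label each $v$ by a random element of $\Lambda(v)$. Label each $z$ by choosing a random neighbor $v'$ and independently projecting a random element of $\Lambda(v')$. Use arbitrary labels when a list is empty. Suppose that two independent neighbors of a random $z$ both have $n(\cdot)\le C$ and have intersecting projected lists with probability $p$. Then this labeling satisfies an expected fraction of at least $p/C^2$ of the edges. Hence $p\le C^2\gamma$, and (7) follows.

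Now fix a good tuple, and draw the pairs $(o_\lambda,\theta_\lambda)$ independently and uniformly. Only the $n=\sum_in(v_i)$ templates with a vertex in the tuple matter. Let $u_l$ be the fluid value after the first $l$ of them, and put $\kappa=1/((m-1)B)$.

For a convex nondecreasing function $f$ on $[0,1]$, define

$$D_k(u)=f(u)-f(\psi_k(u)),\qquad Qf=f-\kappa\sum_{k<K}D_k.$$

Each $D_k$ is nonnegative and nondecreasing, because $f$ is convex and nondecreasing and $u-\psi_k(u)$ is nonnegative and nondecreasing. Since $K\kappa\le1$, the function $Qf$ is a convex combination of $f$ and the $f\circ\psi_k$. So it is again convex and nondecreasing.

Suppose that the $l$-th template has vertex $v_i$ and projected label $\lambda$. Let $u'$ be the fluid value after the first $l-1$ templates, with all those of projected label $\lambda$ deleted. Then $u'$ is independent of $(o_\lambda,\theta_\lambda)$, and $u_{l-1}\le u'$. Because the tuple is good, $u_{l-1}=u'$ whenever $o_\lambda\ne i$. Consequently,

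$$\mathbb ED_k(u_{l-1})\ge(1-1/m)\,\mathbb ED_k(u').$$

The $l$-th template gives age $k$ for at most one value of $(o_\lambda,\theta_\lambda)$. Therefore

$$\mathbb Ef(u_{l-1})-\mathbb Ef(u_l)\le\frac1{mB}\sum_k\mathbb ED_k(u')\le\kappa\sum_k\mathbb ED_k(u_{l-1}).$$

In other words, $\mathbb Ef(u_l)\ge\mathbb E(Qf)(u_{l-1})$. Iterating from the identity function gives $\mathbb Eu_n\ge(Q^n\mathrm{id})(1)$.

The Markov kernel $Q$ applies a uniformly random $\psi_k$ with probability $K\kappa$. The laws $\mathrm{Bernoulli}(x)$ and $\mathrm{Poisson}(x)$ are within total variation distance $x^2$. So one step of $Q$ can be coupled with time $\kappa$ of the reference process, with failure probability at most $(K\kappa)^2$. Hence

$$1-\mathbb Eu_n\le F(n\kappa)+n(K\kappa)^2.$$

Over all tuples, the mean of $\kappa\sum_in(v_i)$ is at most

$$\bar\tau=\frac{m(B+K)}{(m-1)B}>1.$$

Lemma 2 gives $F(\bar\tau)\le\bar\tau\beta(q)$. By Jensen's inequality and (7), we may therefore apply (6) with

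$$b=\bar\tau\beta(q)+\bar\tau K^2\kappa+m(B+K)/C+m^2C^2\gamma.$$

Choose $K$ with $s_K\le\delta/2$. Then take $m$ and $B$ large, then $C$ large, then $\gamma$ small, so that $b\le\beta(q)+\delta/2$. Finally take $M\ge4/\delta^2$. Inequalities (5) and (6) prove the theorem. □

## D PROOF OF THEOREM 5

We may decrease $q$, so take it small and rational. Put $a=-\ln(1-q)$ and $K=\lceil a^{-3/2}\rceil$. As $q\to0$, both $s_K=e^{-aK}$ and $a(1+\sqrt K)$ tend to zero.

**The design.** The templates are the strings in $\{0,\dots,K-1\}^L$, and $T=K^L$. A random group is generated in three steps.

1. Choose a length $\ell\in\{0,\dots,L-1\}$ uniformly.
2. Choose a prefix $\sigma$ of length $\ell$ uniformly.
3. For each $k<K$, independently choose a uniform string $v_k$ that extends $\sigma k$.

Template $v_k$ gives this group age $k$. Duplicate groups so that this distribution becomes uniform. The lexicographic order shows that the design is perfect, so (5) holds.

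**Fluid values for batches.** Suppose that a batch gives a group age $k$ exactly $m_k$ times. If a fraction $u$ of the group is missing, the missing features receive at most $M\sum_km_k\min\{u,s_k\}$ attempts in total. By Jensen's inequality, the expected missing fraction afterwards is at least

$$\Psi(u)=ue^{-Z(u)},\qquad Z(u)=a\sum_km_k\min\{1,s_k/u\},$$

with $\Psi(0)=0$. Almost everywhere, $0\le-uZ'\le Z$, so $0\le\Psi'\le e^{-Z}(1+Z)\le1$. Thus Lemma 1 applies. Also, deleting age $k$ from the batch increases $\Psi(u)$ by an amount between $0$ and $am_k$.

It therefore suffices to bound the average fluid value for arbitrary fixed batches. Let $m_t(v)$ be the multiplicity of template $v$ in batch $t$. The sum $m(v)=\sum_tm_t(v)$ has average at most one.

Fix a constant $C$ and delete all templates with $m(v)>C$. For uniform $k$, the string $v_k$ is uniform, so this deletion affects at most a $K/C$ fraction of the groups.

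**Most prefixes are balanced.** Let $\tau_t(\sigma)$ be the average of $m_t(v)$ over the strings extending $\sigma$, and put $\tau(\sigma)=\sum_t\tau_t(\sigma)$. The vector

$$\mu_\sigma=\bigl(\tau_1(\sigma)/C,\ \dots,\ \tau_r(\sigma)/C,\ 1-\tau(\sigma)/C\bigr)$$

is a distribution on $r+1$ points, and it is the average of the $\mu_{\sigma k}$. The average over $k$ of $\mathrm{KL}(\mu_{\sigma k}\|\mu_\sigma)$ equals the average drop in entropy from $\mu_\sigma$ to $\mu_{\sigma k}$. In expectation, these drops sum over the $L$ lengths to at most $\ln(r+1)$. Define

$$\Delta(\sigma)=\frac1K\sum_k\sum_t|\tau_t(\sigma k)-\tau_t(\sigma)|.$$

Pinsker's and Jensen's inequalities give

$$\mathbb E\Delta(\sigma)\le C\sqrt{2\ln(r+1)/L}.\tag{8}$$

**Progress under a fixed prefix.** Fix $\sigma$, and abbreviate $\tau_t=\tau_t(\sigma)$ and $\tau=\tau(\sigma)$. Let $u_t$ be the fluid value after batch $t$, and let $\bar u_t$ be its mean over $v_0,\dots,v_{K-1}$.

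Let $u_t^{(k)}$ be the fluid value when age $k$ is deleted from every batch. It is independent of $v_k$, and $0\le u_t^{(k)}-u_t\le a\,m(v_k)$. Put

$$J_t=a\sum_km_t(v_k)\min\{u_{t-1},s_k\}.$$

By independence and concavity of the minimum,

$$\mathbb EJ_t\le a\sum_k\tau_t(\sigma k)\min\bigl\{\bar u_{t-1}+a\tau(\sigma k),\ s_k\bigr\}.$$

We have $\sum_k\tau(\sigma k)=K\tau$ and

$$a\sum_k\min\{u,s_k\}\le a+\int_0^\infty\min\{u,e^{-x}\}\,dx=a+g(u).$$

It follows that $\mathbb EJ_t\le\tau_tg(\bar u_{t-1})+\eta_t$, for errors $\eta_t\ge0$ satisfying

$$\sum_t\eta_t\le aK\Delta(\sigma)+a\tau+a^2K\tau^2.$$

Now $u_t=u_{t-1}e^{-J_t/u_{t-1}}$. The function $(u,J)\mapsto ue^{-J/u}$ is jointly convex, and it is nonincreasing and 1-Lipschitz in $J\ge0$. Hence

$$\bar u_t\ge e^{-\tau_t}\,\bar u_{t-1}^{\,1+\tau_t}-\eta_t.$$

The map $u\mapsto e^{-\tau_t}u^{1+\tau_t}$ is nondecreasing and 1-Lipschitz on $[0,1]$. It multiplies $1+\ln(1/u)$ by exactly $1+\tau_t$. Iterating and applying AM–GM gives

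$$\bar u_r\ge\exp\Bigl(1-\prod_t(1+\tau_t)\Bigr)-\sum_t\eta_t\ge e^{\,1-(1+\tau/r)^r}-\sum_t\eta_t.$$

Put $F_r(\tau)=1-e^{1-(1+\tau/r)^r}$. Since $1-\bar u_r\le1$ and $\min\{1,x^2\}\le x$ for $x\ge0$,

$$1-\bar u_r\le F_r(\tau)+aK\Delta(\sigma)+a(1+\sqrt K)\tau.$$

**Averaging.** The function $F_r$ is increasing. It is concave because $\phi=(1+\tau/r)^r$ satisfies $\phi''\le(\phi')^2$. Moreover, $\mathbb E\tau(\sigma)\le1$ and $F_r(1)=\rho_r$. By (8) and Lemma 1, every $r$-round policy therefore has value at most $N$ times

$$\rho_r+a(1+\sqrt K)+\frac KC+aKC\sqrt{\frac{2\ln(r+1)}{L}}+M^{-1/2}.$$

For $r\le T^c$, we have $\ln(r+1)/L\le c\ln K+(\ln2)/L$. Choose $q$ small, then $C$ large, then $c$ small, and finally $L$ and $M$ large. All error terms here and in (5) then become arbitrarily small, uniformly in $r\le T^c$. This proves the theorem. □
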